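# Constructing One Exact Decision Tree from an Ensemble with a Uniform Margin: Depth from the Fourier Spectrum and Size from the Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of decision trees can be aggregated into one Fourier spectrum, and a single tree can then be grown from that spectrum. This paper asks how simple the tree can be if it must reproduce the ensemble exactly. Suppose that the spectrum has order at most $d$ and that the score it represents has absolute value between $\gamma$ and $1$ at every point of a categorical domain. We prove that, for every integer $R\ge1$, the sign of the score is computed by a tree of depth at most $(5d)^{2R+12}\gamma^{-1-1/R}$. Standard results give the exponent $3$ for $1/\gamma$, and no exponent below $1$ is possible.

We also treat weighted votes of threshold trees with at most $s$ leaves and arbitrary depth. If the vote has margin $\gamma$ everywhere, it equals one tree with $\exp(O(\gamma^{-2}\log^3 s))$ leaves. This gives the analogue, for tree size, of Nisan's cubic derandomization theorem. Neither bound depends on the number of trees or features.

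## 1 Introduction

A learner that adds a tree for every block of a data stream soon holds more trees than anyone can read. Park and Kargupta [15] proposed a remedy in two steps. The Fourier spectra of the trees are added, and one tree is grown from the sum by information gain. In their experiments a tree of depth five came close to an ensemble of a hundred trees. Their construction does not guarantee that the new tree is equivalent to the ensemble, and it leaves open when a simple equivalent tree exists.

Some condition is needed, since the majority of $n$ stumps requires a tree of depth $n$. The natural parameter is the *margin* $\gamma$ by which the ensemble makes its decisions. This paper determines the exponent with which the margin governs the depth.

**Theorem 1** *Let $p$ be a real function on a product of finite sets. Suppose that its Fourier spectrum has order at most $d\ge1$ and that $0<\gamma\le|p(x)|\le1$ for every $x$. Then, for every integer $R\ge1$, the classifier $\operatorname{sign}p$ is computed exactly by a decision tree with multiway splits and depth at most*
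$$(5d)^{2R+12}\,\gamma^{-1-1/R}.$$

Choosing $R$ near $\sqrt{\ln(1/\gamma)/\ln(5d)}$ gives depth at most
$$\frac{(5d)^{14}}{\gamma}\exp\Big(3\sqrt{\ln(1/\gamma)\ln(5d)}\Big).$$
This is $\gamma^{-1-o(1)}$ whenever $d=\gamma^{-o(1)}$, while depth $d/(2\gamma)$ is sometimes necessary. For comparison, the usual sampling argument uses about $\gamma^{-2}$ trees of the ensemble, and it reproduces the vote only with high probability.

Theorem 1 concerns the spectrum alone. It therefore covers ensembles with weights of either sign, as well as the acceptance probabilities of quantum query algorithms.

A small but unbalanced tree can have a spectrum of very high order. For such trees the number of leaves is the appropriate measure.

**Theorem 2** *Consider a vote of trees on $\mathbb R^n$ with non-negative weights that sum to one. Suppose that each tree has threshold splits and at most $s\ge2$ leaves, and that the vote has margin at least $\gamma$ at every point. Then the vote is computed exactly by one threshold tree with at most $\exp(O(\gamma^{-2}\log^3 s))$ leaves, for any number of classes. Given $\gamma$, such a tree can be constructed with probability at least $3/4$, in time polynomial in this bound and in the size of the ensemble.*

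Both theorems need the margin on the whole domain, and not only on observed data. Section 6 shows that this hypothesis cannot be dropped. The results are theoretical, and no experiments are reported.

Section 2 surveys earlier work. Section 3 establishes two properties of bounded spectra of low order. Sections 4 and 5 prove the two theorems. Section 6 examines their sharpness, and Section 7 lists what remains open.

## 2 From Ensembles to Single Trees: Prior Related Works

The problem has been approached from data mining and from query complexity. This section considers each in turn.

### 2.1 Simplification of Ensemble Models

Breiman and Shang [4] fit one tree to examples labeled by an ensemble. Park and Kargupta [15] replace the examples by schema averages computed from the spectrum. Vidal and Schiffer [17] require exact equivalence. They show that finding the smallest equivalent tree is NP-hard and give an exponential-time algorithm. The observation that a vote with margin $\gamma$ is approximated by about $\gamma^{-2}$ sampled voters underlies the margin theory of Schapire et al. [16].

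### 2.2 Query Complexity

A weighted vote is a randomized decision tree whose advantage over guessing is measured by the margin. Nisan [13] proved that the deterministic depth of a total Boolean function is at most cubic in its bounded-error randomized depth. Nisan and Szegedy [14] and Beals et al. [3] obtained polynomial relations of the same kind for approximating polynomials.

On the Boolean cube, these methods give the following under the hypotheses of Theorem 1. The block sensitivity is $O(d^2/\gamma)$ by the argument of [14]. The exact degree is $O(d^2/\gamma^2)$, by amplifying the margin and applying Aaronson et al. [1]. The depth is at most the product of the two [12], which is $O(d^4/\gamma^3)$. We know of no earlier bound that is polynomial in $d$ and has a smaller exponent of $1/\gamma$. For votes of binary trees, counting the relevant splits gives $2^d/\gamma$.

Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal [6] studied size. At constant margin they obtain a tree with $\exp(O(\log^4s\,\log^3n))$ leaves on $n$ Boolean features. Theorem 2 lowers the fourth power to a cube and removes the dependence on $n$.

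Several ingredients below have known origins.

- Lemma 1(a) is the symmetrization argument of [14], and Lemma 1(b) is a mixed-norm inequality in the manner of Littlewood [10].
- Lemma 2 is a weighted, non-Boolean form of the fractional certificates of Kulkarni and Tal [8] and Lovett and Zhang [11]. Its proof follows the composition idea of that work.
- Maximal families of disjoint minimal blocks come from [13].
- Section 5 uses multiplicative weights [9] and a weighted refinement of the splitting argument of Ehrenfeucht and Haussler [7].

The main new step is the analysis of nested families of blocks in Section 4.

## 3 Ensembles and the Fourier Domain

This section fixes notation and shows that a bounded function of low order cannot be sensitive to many features at once.

### 3.1 Ensembles as Numeric Functions

Let $X=X_1\times\cdots\times X_n$, where each $X_i$ is finite. The *order* of a Fourier coefficient is the number of features on which its basis function depends. A function has order at most $d$ if all its coefficients of larger order vanish. Equivalently, it is a sum of functions that each depend on at most $d$ features. Every linear combination of trees of depth at most $d$ has this property.

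A *schema* is a subset of $X$ obtained by fixing the values of some features. For a weight function $c$ on the features and a set $N$ of features, write $c(N)=\sum_{i\in N}c(i)$.

### 3.2 Properties of a Bounded Spectrum

We use A. A. Markov's inequality: a real polynomial of degree at most $D$ that is bounded by $\eta$ in absolute value on $[0,1]$ has derivative bounded by $2D^2\eta$ there.

**Lemma 1** *Let $P$ be a multilinear polynomial of degree at most $D$ with $|P|\le\eta$ on $\{0,1\}^m$. Write $\partial_eP$ for its partial derivatives.*

*(a) For every $t\in[0,1]^m$ we have $\sum_e|\partial_eP(t)|\le4D^2\eta$.*

*(b) Let $h\ge1$. For each $e$, let $a_e\in\{0,1\}^m$ have fewer than $h$ ones. Then $\sum_e|\partial_eP(a_e)|\le(1+4D^2)^h\eta$.*

**Proof:** (a) By multilinearity, $|P|\le\eta$ on $[0,1]^m$. Let $S=\{e:\partial_eP(0)>0\}$. Markov's inequality for $\theta\mapsto P(\theta\mathbf 1_S)$ gives $\sum_{e\in S}\partial_eP(0)\le2D^2\eta$. The negative derivatives are bounded in the same way. Reflecting coordinates gives the claim at every vertex. At any other point the gradient is an average of the gradients at vertices.

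(b) Put $G_e=\partial_eP$ and $M=4D^2\eta$. Let $G_e^{(j)}$ be the homogeneous part of $G_e$ of degree $j$. Fix $t\in\{0,1\}^m$ and signs $\sigma_e$. By (a), the polynomial $\theta\mapsto\sum_e\sigma_eG_e(\theta t)$ is bounded by $M$ on $[0,1]$. Its coefficient of $\theta^j$ is $\sum_e\sigma_eG_e^{(j)}(t)$. Applying Markov's inequality $j$ times and choosing the signs gives
$$\sum_e|G_e^{(j)}(t)|\le(2D^2)^jM.$$

Now let $t$ be uniform on $\{0,1\}^m$. For $|S|=j$, the coefficient of $\prod_{f\in S}t_f$ in $G_e$ equals
$$2^j\,\mathbb E\Big[G_e^{(j)}(t)\prod_{f\in S}(2t_f-1)\Big],$$
so its magnitude is at most $2^j\,\mathbb E|G_e^{(j)}|$. The value $G_e(a_e)$ is the sum of the coefficients over the subsets of the support of $a_e$. Hence
$$\sum_e|G_e(a_e)|\le\sum_{j<h}\binom{h-1}{j}2^j(2D^2)^jM=(1+4D^2)^{h-1}M.\qquad\blacksquare$$

**Lemma 2** *Let $p$ have order at most $d$, with $|p|\le1$. For every $y\in X$ there are weights $c_y(i)\in[0,2]$, of total at most $36d^2$, such that*
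$$|p(w)-p(y)|\le c_y(\{i:w_i\ne y_i\})\qquad\text{for all }w\in X.\tag{1}$$

**Proof:** Minimize the total of non-negative weights subject to (1). Truncating each weight at $2$ preserves (1), so only the total needs to be bounded.

The dual linear program maximizes $\sum_{w\ne y}\omega_w|p(w)-p(y)|$ over $\omega\ge0$, subject to $\sum_{w:w_i\ne y_i}\omega_w\le1$ for each $i$. Its feasible region is a polytope with rational vertices. The optimum therefore has the form
$$\frac1\Delta\sum_{e=1}^m|p(w^e)-p(y)|,$$
where $\Delta$ is a positive integer and, for each $i$, at most $\Delta$ entries of the list $w^1,\dots,w^m$ differ from $y$ at feature $i$.

Let $q=\lceil\pi\sqrt\Delta/2\rceil\le3\sqrt\Delta$, let $T_q$ be the Chebyshev polynomial of degree $q$, and put
$$g(u)=\tfrac12\Big(1-T_q\big(1-u(1-\cos(\pi/q))\big)\Big).$$
Then $g(0)=0$ and $g(1)=1$. Since $\Delta(1-\cos(\pi/q))\le2$, we also have $0\le g\le1$ on $[0,\Delta]$.

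Given $t\in\{0,1\}^m$, draw a point $W$ with independent features as follows. Let $u_i$ be the number of indices $e$ with $t_e=1$ and $w^e_i\ne y_i$. With probability $g(u_i)$, choose one such $e$ uniformly and set $W_i=w_i^e$. Otherwise set $W_i=y_i$.

An index $e$ with $w_i^e\ne y_i$ is chosen with probability $t_e\,g(u_i)/u_i$, and $g(u)/u$ is a polynomial. So each value of $W_i$ has a probability that is a polynomial of degree at most $q$ in $t$. It follows that $P(t)=\mathbb E\,p(W)$ has degree at most $dq$.

Moreover $|P|\le1$, $P(0)=p(y)$, and $P$ takes the value $p(w^e)$ at the $e$-th unit vector. Lemma 1(a) bounds the optimum by $4d^2q^2/\Delta\le36d^2$. ■

The weights are explicit when $p=\sum_Ta_TT$, where $\sum_T|a_T|\le1$ and the trees have depth at most $d$ and leaf values in $[-1,1]$. In that case, take $c_y(i)$ to be twice the sum of $|a_T|$ over the trees that test feature $i$ on input $y$. The next section uses the weights to choose splits.

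## 4 Construction of a Shallow Tree from the Spectrum

Throughout this section $p$ satisfies the hypotheses of Theorem 1. Write $F=\operatorname{sign}p$ and $\Lambda=(1+16d^2)^2$.

### 4.1 Choosing Features by Accumulated Credit

Fix a default point $z\in X$, and fix weights $c_y$ from Lemma 2 for every $y$. Figure 1 describes the tree through the path that an input $x$ follows.

```
Function Classify(input: point x, integers R and L)
  y ← z;  K ← ∅;  credit(i) ← 0 for every feature i
  repeat R·L times
    for each i not in K
      credit(i) ← credit(i) + c_y(i)
    for each i not in K with credit(i) ≥ 1
      read x_i;  y_i ← x_i;  add i to K
  return F(y)
end
```

Figure 1: The credit algorithm. Each read is a split of the tree.

A step distributes at most $36d^2$ units of credit, so the depth is at most $36d^2RL$. Each feature receives less than $3$ units during the entire run. With the explicit weights above, a path is generated in time polynomial in $RL$ and the size of the ensemble. For an arbitrary spectrum we make no claim about running time.

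It remains to show that $F$ is constant on the final schema.

### 4.2 Blocks and Frames

A *block* at a point $v$ is a non-empty set $B$ of features, together with new values for them, that has the following property. Write $v^B$ for the changed point, and $v^{B,i}$ for $v^B$ with feature $i$ changed back. Then
$$F(v^B)\ne F(v),\qquad F(v^{B,i})=F(v)\quad\text{for all }i\in B.$$
If $F(w)\ne F(v)$, there is a block at $v$ among the features where $v$ and $w$ differ. It suffices to take a minimal set on which copying $w$ into $v$ changes the label.

A *frame of height $r$* in a schema $Q$ is built as follows. Start with a root in $Q$, which is a node of level $0$. Then repeat these two steps any number of times.

1. Choose a node $v$ of level less than $r$, and a block $B$ at $v$ that is disjoint from all earlier blocks and from the features fixed by $Q$.
2. Add $v^B$ and all $v^{B,i}$ as nodes, one level above that of $v$.

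The same point may occur as several nodes. The *support* of the frame is the union of its blocks. Let $u_r(Q)$ be the largest size of the support of a frame of height $r$ in $Q$. Note that $u_1(Q)=0$ exactly when $F$ is constant on $Q$.

A large frame forces the score to vary by a large amount.

**Lemma 3** *Let a frame of height $r\ge1$ have support $N$. Suppose that, for some constant $b$, we have $|p-b|\le\eta$ at all points that agree with the root outside $N$. Then $2\gamma|N|\le\Lambda^r\eta$. In particular, $u_r(X)\le\Lambda^r/(2\gamma)$.*

**Proof:** Introduce a Boolean variable $t_B$ for each block and a Boolean variable $t_i$ for each $i\in N$. Define a point $\xi(t)$ as follows. A feature $i\in B$ takes its new value if $t_B=1$ and $t_i=0$. In every other case a feature takes its value at the root.

Each feature of $\xi(t)$ depends on at most two variables. Thus $P(t)=p(\xi(t))-b$ has degree at most $2d$, and $|P|\le\eta$.

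Because the blocks are disjoint, passing from $v$ to $v^B$ switches on $t_B$, and passing from $v^B$ to $v^{B,i}$ switches on $t_i$. A node of level $j$ is therefore $\xi(a)$ for some $a$ with at most $2j$ ones. For a node of the form $v^B$, there are at most $2r-1$ ones.

Let $i\in B$, and write $v^B=\xi(a_i)$ in this way. The points $v^B$ and $v^{B,i}$ have different labels, so $|\partial_iP(a_i)|\ge2\gamma$. Apply Lemma 1(b) with $D=2d$ and $h=2r$. The last claim follows with $b=0$ and $\eta=1$. ■

### 4.3 Shrinking the Frames

The algorithm evaluates its weights at a guess $y$, which may be far from the root of a given frame. The next lemma overcomes this. One more level of blocks makes the labels of a frame independent of all remaining features, so that the frame can be moved next to $y$.

**Lemma 4** *Let $Q\supseteq Q'$ be the schemata fixed by the features read before and after $L$ consecutive steps of the algorithm. For every $r\ge1$,*
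$$u_r(Q')\le\frac{2\Lambda^r}{\gamma L}\,u_{r+1}(Q).$$

**Proof:** Take a frame $\mathcal F$ of height $r$ in $Q'$ whose support $N$ has size $u_r(Q')$. It is also a frame of height $r+1$ in $Q$. Extend it as such until no block can be added, and let $N^+\supseteq N$ be the resulting support. Then $|N^+|\le u_{r+1}(Q)$.

For every node $v$ of $\mathcal F$,
$$w\in Q\ \text{ and }\ w=v\text{ on }N^+\quad\Longrightarrow\quad F(w)=F(v).\tag{2}$$
Otherwise there would be a block at $v$ that avoids $N^+$ and the features fixed by $Q$. Since $v$ has level at most $r$, this block could have been added.

Consider one of the $L$ steps. Let $y$ be the guess and $K$ the set of features read when the step begins. Then $y\in Q$. In every node of $\mathcal F$, replace the values outside $N^+$ by those of $y$. By (2), no label changes. The result is again a frame of height $r$ with support $N$. Call its root $\rho$.

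The original root lies in $Q'$, so it agrees with $x$, and hence with $y$, on $K$. Thus $\rho$ differs from $y$ only on $N^+\setminus K$. Also $N\subseteq N^+\setminus K$, because $N$ avoids the features fixed by $Q'$. So every point that agrees with $\rho$ outside $N$ differs from $y$ only on $N^+\setminus K$.

By (1), Lemma 3 applies with $b=p(y)$ and $\eta=c_y(N^+\setminus K)$. It gives
$$c_y(N^+\setminus K)\ge2\gamma|N|/\Lambda^r.$$
The left side is the credit that $N^+$ receives in this step. Summing over the $L$ steps gives $2\gamma L|N|/\Lambda^r\le3|N^+|$, which implies the lemma. ■

**Proof of Theorem 1:** Put $L=\lceil2\Lambda^{(R+5)/2}\gamma^{-1-1/R}\rceil$. Divide the run into $R$ phases of $L$ steps, and apply Lemma 4 to them with $r=R,R-1,\dots,1$. Together with Lemma 3, this shows that the final schema $Q$ satisfies
$$u_1(Q)\le\frac{\Lambda^{R+1}}{2\gamma}\prod_{r=1}^R\frac{2\Lambda^r}{\gamma L}
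=\frac{\Lambda^{(R+1)(R+2)/2}}{2\gamma}\Big(\frac2{\gamma L}\Big)^R\le\frac12.$$
The last step uses $(R+1)(R+2)\le R(R+5)$.

Hence $u_1(Q)=0$, and $F$ is constant on $Q$. Both $x$ and the final guess lie in $Q$, so the output is $F(x)$. The depth is at most
$$36d^2RL\le108R\,d^2(17d^2)^{R+5}\gamma^{-1-1/R}\le(5d)^{2R+12}\gamma^{-1-1/R}.\qquad\blacksquare$$

The acceptance probability of a quantum algorithm with $q$ queries is a polynomial of degree at most $2q$ [3]. Applying Theorem 1 to twice this polynomial minus one gives the following.

**Corollary 1** *Suppose that a quantum algorithm with $q\ge1$ queries computes a total Boolean function with probability at least $(1+\gamma)/2$ on every input. Then the function has deterministic query complexity at most $(10q)^{2R+12}\gamma^{-1-1/R}$ for every integer $R\ge1$.*

### 4.4 Extension to Several Classes and Continuous Features

Suppose there are $k$ class scores $p_1,\dots,p_k$, each of order at most $d$ and bounded by $1$ in absolute value. Suppose also that the largest always exceeds the others by at least $\gamma$. Then $F(v)\ne F(w)$ implies $\sum_j|p_j(v)-p_j(w)|\ge2\gamma$. Use the average of the $k$ weight functions from Lemma 2, and average over $j$ in the proof of Lemma 3. The rest of the argument is unchanged, so Theorem 1 holds with $\gamma/k$ in place of $\gamma$.

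For an ensemble with threshold splits on real features, let $X_i$ be the set of intervals between the thresholds on feature $i$. If there are at most $\lambda$ intervals per feature, each multiway split becomes a binary search of depth $\lceil\log_2\lambda\rceil$. The next section treats threshold trees directly.

## 5 Construction of a Small Tree from Unbalanced Trees

We now consider trees whose splits have the form $x_i<\theta$, with weights $a_T\ge0$ that sum to one. Probabilities over $T$ refer to these weights. Each leaf holds a score in $[0,1]$ for every class, and $F(x)$ is the class with the largest average score. Margin $\gamma$ means that this average always exceeds the others by at least $\gamma$. Ordinary voting is a special case.

Let $\ell_T(x)$ be the leaf of $T$ that contains $x$, regarded as a box. We use only the following consequence of the margin:
$$F(x)\ne F(y)\quad\Longrightarrow\quad\Pr_T[\ell_T(x)\ne\ell_T(y)]\ge\gamma.\tag{3}$$
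Indeed, the difference between the scores of the two classes changes by at least $2\gamma$ from $x$ to $y$. Only trees that separate $x$ from $y$ contribute to this change, and each contributes at most twice its weight.

### 5.1 Covering the Domain by Pure Boxes

Call a split *popular* if the trees that use it have total weight at least $\gamma$.

**Lemma 5** *There are at most $s/\gamma$ popular splits, and their outcomes determine $F$.*

**Proof:** Each tree uses fewer than $s$ splits, which gives the count. Suppose $x$ and $y$ agree on all popular splits. Move from $x$ to $y$ one feature at a time, crossing at most one threshold of the ensemble in each move. Consecutive points are separated by trees of total weight less than $\gamma$. By (3), they have the same label. ■

Choose one value in each interval between consecutive popular thresholds, including the unbounded intervals. From now on, $X$ is the resulting grid, which has at most $2^{s/\gamma}$ points. A *box* is a non-empty product of intervals of the grid, and leaves that contain no grid point are discarded. By Lemma 5, a threshold tree for $F$ on the grid gives one for $F$ on $\mathbb R^n$.

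Call a box *pure* if $F$ is constant on it. Let $\pi_C(y)$ be the point of the box $C$ that is nearest to $y$ in every coordinate.

**Lemma 6** *If $F(\pi_C(y))\ne F(y)$, then $\Pr_T[\ell_T(y)\cap C=\emptyset]\ge\gamma$.*

**Proof:** A box that contains $y$ and meets $C$ also contains $\pi_C(y)$. Apply (3) to these two points. ■

**Lemma 7** *Let $k=\lceil\gamma^{-1}\ln(2s/\gamma)\rceil$, and draw $T_1,\dots,T_k$ independently. For every $x$, the box $\bigcap_j\ell_{T_j}(x)$ is pure with probability at least $1/2$.*

**Proof:** Call $y$ *critical* if it is the only point with a label other than $F(x)$ in the smallest box containing $x$ and $y$. Every impure box around $x$ contains a critical point, namely a differently labeled point at the least $\ell_1$ distance from $x$.

For a box $\ell$, put $\delta(\ell)=\Pr_T[\ell_T(x)\cap\ell=\emptyset]$. Fix a critical $y$, and let
$$h=\Pr_T[\ell_T(x)\ne\ell_T(y)]\ge\gamma.$$
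If $C=\ell_T(x)$ does not contain $y$, then $\pi_C(y)$ lies between $x$ and $y$ and differs from $y$. It therefore has label $F(x)$, and Lemma 6 applies to $C$. Averaging over $T$ gives
$$\mathbb E_{T'}\,\delta(\ell_{T'}(y))\ge h\gamma.$$

The quantity $\delta(\ell_{T'}(y))$ vanishes when $x\in\ell_{T'}(y)$. The opposite event has probability $h$, so the conditional mean on that event is at least $\gamma$. By Jensen's inequality,
$$\mathbb E_{T'}\,e^{k\delta(\ell_{T'}(y))}\ge he^{k\gamma}\ge2s.\tag{4}$$

Define the random variable
$$Z=\sum_{T'}a_{T'}\sum_{\ell\text{ a leaf of }T'}e^{k\delta(\ell)}\,\mathbf 1\big[\ell\text{ meets every }\ell_{T_j}(x)\big].$$
Since $e^{k\delta}(1-\delta)^k\le1$, we have $\mathbb EZ\le s$. If $\bigcap_j\ell_{T_j}(x)$ contains a critical point, then $Z\ge2s$ by (4). This has probability at most $1/2$. ■

Draw $m=\lceil2s/\gamma\rceil$ independent $k$-tuples of trees. For each tuple, list all non-empty intersections of one leaf from each tree. The list has at most $ms^k$ boxes. With probability at least $1-2^{s/\gamma-m}\ge3/4$, its pure members cover $X$. We assume from now on that they do.

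The pure members can then be recognized. Given a listed box $C$, evaluate $F$ at one point of each non-empty intersection $C\cap C'$ with a listed box $C'$. Every label that occurs in $C$ appears among these values, because every point lies in some pure $C'$. Let $\mathcal C$ be the family of pure listed boxes.

### 5.2 Choosing a Split

Give the leaves of the ensemble positive weights. For a box $Q$, let $W(Q)$ be the total weight of the leaves that meet $Q$. Put
$$\kappa=\lceil8\gamma^{-1}\ln(ms^k)\rceil.$$

**Lemma 8** *For every box $Q$, at least one of the following holds.*

*(a) Some threshold divides $Q$ into boxes $Q^-$ and $Q^+$ with $W(Q^-)^\kappa+W(Q^+)^\kappa\le W(Q)^\kappa$.*

*(b) Some $C\in\mathcal C$ meets $Q$, and the leaves that meet $Q$ but miss $C\cap Q$ have total weight at most $\gamma W(Q)/8$.*

**Proof:** Intersect all leaves with $Q$, discard the empty intersections, and normalize so that $W(Q)=1$. Assume that (a) fails.

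Fix a feature and number its values in $Q$ as $1,\dots,\lambda$. Let $\alpha_j$ be the weight of the leaves that lie entirely above $j$ in this feature. Let $\beta_j$ be the weight of those entirely below $j$. Failure of (a) gives
$$e^{-\kappa\alpha_j}+e^{-\kappa\beta_{j+1}}\ge(1-\alpha_j)^\kappa+(1-\beta_{j+1})^\kappa>1\qquad(1\le j<\lambda).$$

Set $G(0)=0$ and $G(j)=e^{-\kappa\alpha_j}$ for $j\ge1$. This function is non-decreasing and $G(\lambda)=1$, so it is a distribution function. It satisfies $1-G(u-1)\le e^{-\kappa\beta_u}$ for every $u$. The probability that it gives to an interval $[u,v]$ is therefore
$$G(v)-G(u-1)\le G(v)\big(1-G(u-1)\big)\le e^{-\kappa(\alpha_v+\beta_u)}.$$
Here $\alpha_v+\beta_u$ is the weight of the leaves that miss $[u,v]$ in this feature.

Let $\mu$ be the product of these distributions over all features. A leaf that misses a box misses it in some feature. So if a box $B\subseteq Q$ is missed by leaves of total weight $\epsilon$, then $\mu(B)\le e^{-\kappa\epsilon}$.

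Since $\mathcal C$ covers $Q$, some $C\in\mathcal C$ has $\mu(C\cap Q)\ge1/(ms^k)$. For this box, $\epsilon\le\ln(ms^k)/\kappa\le\gamma/8$. ■

### 5.3 Growing the Tree

Put $\tau=\lfloor4\gamma^{-1}\log_2s\rfloor+1$. The construction in Figure 2 starts with $Q=X$, an empty list, and weight $a_T$ on each leaf of $T$. Initially, therefore, $W(X)\le s$.

```
Function Grow(input: box Q, leaf weights, list of labels)
  while the list has fewer than τ entries
    if Lemma 8(a) holds
      split Q, call Grow on both parts with copies of
      the weights and the list, and return the resulting tree
    else
      choose C as in Lemma 8(b)
      double the weight of each leaf that meets Q and misses C ∩ Q
      append the label of C to the list
  return a terminal node with the most frequent label of the list
end
```

Figure 2: Construction of one tree from a weighted vote.

**Proof of Theorem 2:** If $\gamma<1/s$, use the complete tree on the grid. It has at most $2^{s/\gamma}\le2^{1/\gamma^2}$ leaves. So assume $\gamma\ge1/s$ and run Grow. It terminates, because splits shrink a finite box and each path has at most $\tau$ updates.

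Each update multiplies $W(Q)$ by at most $1+\gamma/8\le2^{\gamma/4}$. At a terminal box $Q$, it follows that
$$W(Q)\le s\,2^{\gamma\tau/4}.\tag{5}$$

*Correctness.* Let $x$ lie in a terminal box, and suppose that $b$ entries of its list differ from $F(x)$. At each of the corresponding updates, apply Lemma 6 to $x$ and the pure box $C\cap Q$. It shows that, with probability at least $\gamma$ over $T$, the weight of $\ell_T(x)$ is doubled.

Let $\nu_T$ be the total number of doublings of $\ell_T(x)$. Then $\mathbb E\,\nu_T\ge\gamma b$, and at the terminal box
$$W(Q)\ge\mathbb E\,2^{\nu_T}\ge2^{\gamma b}.$$
By (5), $b\le\gamma^{-1}\log_2s+\tau/4<\tau/2$. Thus $F(x)$ is the majority label of the list.

*Size.* Assign to a state with $t$ list entries the potential $\big(2^{-\gamma t/4}W(Q)\big)^\kappa$. An update does not increase it. At a split, the potentials of the two parts sum to at most that of the parent.

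The initial potential is at most $s^\kappa$. Weights never decrease, so $W(Q)\ge1$ always, and each terminal node has potential at least $2^{-\gamma\tau\kappa/4}$. The number of terminal nodes is therefore at most
$$\big(s\,2^{\gamma\tau/4}\big)^\kappa\le s^{3\kappa}.$$
Since $\gamma\ge1/s$, we have $k=O(\gamma^{-1}\log s)$ and $\kappa=O(\gamma^{-2}\log^2s)$. This gives the stated bound.

*Time.* Finding $\mathcal C$ takes at most $(ms^k)^2$ evaluations of the ensemble. Each step of Grow scans the popular splits, the family $\mathcal C$ and the leaves of the ensemble. The only possible failure is that the sampled pure boxes do not cover $X$. ■

Let $\mathrm{DSize}(F)$ be the least number of leaves of a tree for $F$. Let $\mathrm{RSize}(F)$ be the least $s$ such that some distribution on trees with at most $s$ leaves computes $F$ with error at most $1/3$ on every input. Such a distribution is a vote with margin $1/3$.

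**Corollary 2** *Every total function $F$ on $\{0,1\}^n$ satisfies $\log\mathrm{DSize}(F)=O(\log^3\mathrm{RSize}(F))$.*

## 6 Sharpness of the Bounds

This section compares the theorems with lower bounds and examines their hypotheses.

### 6.1 The Exponents

*The exponent of $1/\gamma$ in Theorem 1.* Let $m$ be odd, and let $p$ be the average of $m$ parities, with values $\pm1$, on disjoint groups of $d$ bits. This is a vote of trees of depth $d$ with margin $\gamma=1/m$.

A group that is not completely fixed can have either parity. Every leaf of an equivalent tree must therefore fix more than half of the groups completely. Such a tree has depth greater than $d/(2\gamma)$ and more than $2^{d/(2\gamma)}$ leaves. So the exponent $1+1/R$ cannot be replaced by a constant below $1$.

*The exponent $3$ in Corollary 2.* The following standard reduction shows that a smaller exponent would improve Nisan's theorem. Given a Boolean function $f$ of randomized depth $q$, replace each variable by the parity of two new bits. The new function has $\mathrm{RSize}\le4^q$.

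A tree with $S$ leaves for the new function yields a tree of depth at most $\log_2S$ for $f$. When the first bit of a pair is tested, follow the smaller subtree. When the second is tested, query the variable of $f$. An exponent $c$ in Corollary 2 would thus give depth $O(q^c)$ for every $f$. The separation of Ambainis et al. [2] then shows that $c\ge2$.

### 6.2 The Hypotheses

*The margin must hold everywhere.* The vote of $n$ stumps has margin at least $1/3$ at all points with at most $n/3$ ones and at all points with at least $2n/3$ ones. A leaf that fixes fewer than $n/3$ bits contains points of both kinds. Even a tree that is correct only on these confident points needs $2^{n/3}$ leaves.

*Theorem 2 fails for subset splits.* On $\{1,\dots,\lambda\}^2$, choose a uniformly random subset $H$. With probability $2/3$, answer "equal" exactly when $x_1$ and $x_2$ lie on the same side of $H$. Otherwise answer "unequal". This vote computes equality with $s=4$ and margin $1/3$, but a single tree needs $\lambda$ leaves.

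*Theorem 2 needs normalized weights.* Unlike Theorem 1, it fails if we only assume that the score is bounded. The indicator that a tournament on $m$ vertices has a sink is a sum of $m$ conjunctions, yet it needs a tree with $2^{\Omega(m)}$ leaves; see [5].

## 7 Conclusions

This paper gave guarantees for the return trip from an ensemble to a single tree, when the ensemble has a margin on its whole domain. For a bounded spectrum of low order, the depth needed is almost linear in the inverse margin, and this exponent is optimal. For votes of small threshold trees of any depth, a constant margin gives an equivalent tree of quasi-polynomial size. Neither bound grows as a stream supplies more trees, provided that the margin is maintained.

Three questions remain open.

1. Can the factor $\gamma^{-1/R}$ in Theorem 1 be removed while keeping a fixed polynomial in $d$?
2. Does the almost linear dependence on $1/\gamma$ also hold for the logarithm of the size in Theorem 2?
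3. Can weights suitable for Figure 1 be computed efficiently from the Fourier coefficients alone, as they can from the trees of a vote?
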